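# Order-Preserving Multiple Acceleration of Value Iteration without a Spectral Gap, and Application to Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akian, Gaubert, Qu and Saadi showed that a discounted affine fixed point problem with discount rate $\epsilon$ can be solved at the multiply accelerated rate $1-\epsilon^{1/d}$, under a condition which, for $d\geq 3$, forces a spectral gap. We show that multiple acceleration of every order also occurs without a gap, and that it can preserve the order. For the random walk on a Sierpiński graph of walk dimension $d$, a cycle of at most $6\epsilon^{-1/d}$ relaxed value iteration steps halves the sup-norm error, and this cycle is itself the dynamic programming operator of a discounted Markov chain. Longer cycles approach the exact optimal rate of all local algorithms, whereas stationary schemes of bounded degree cannot do better than $1-O(\sqrt\epsilon)$. We then use order preservation to solve non-linear problems on these graphs, including optimal stopping with an arbitrary obstacle, with the same optimal order of complexity.

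## 1. Introduction

The value of a discounted Markov chain is the fixed point $x_*$ of the operator
$$T(x)=g+\gamma Px,\qquad \gamma=1-\epsilon, \tag{1.1}$$
where $P$ is a stochastic matrix and $g$ is a vector of rewards. A Markov decision process leads to a maximum of such operators, see [Put]. The theory rests on two properties of these maps: they preserve the order, and they contract the sup-norm. Value iteration needs about $1/\epsilon$ evaluations of $T$ to halve the error. When $P$ is reversible, Nesterov's method improves the asymptotic rate to $1-\Omega(\sqrt\epsilon)$ [Nes, GG].

Akian, Gaubert, Qu and Saadi [AGQS] introduced schemes of degree $d$ with rate $1-\epsilon^{1/d}$, and determined the spectra for which this rate holds. For $d\geq3$, each eigenvalue must be either within $O(\epsilon)$ of $1$ or bounded away from $1$. They point out that a spectrum filling the interval $[0,1-\epsilon]$ allows no multiple acceleration. Moreover, their extrapolation step does not preserve the order, and they leave its convergence for non-linear operators open.

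This suggests the following question. *Can a chain with slow modes at all scales be multiply accelerated, and can the accelerated operator still be a dynamic programming operator?*

We answer both parts positively. We consider the random walk on the Sierpiński graphs built on a simplex with $m$ vertices, and set $d=\log_2(m+2)$. The planar gasket has $d=\log_2 5$, and every integer $d\ge2$ is obtained with $m=2^d-2$. Theorem 3.1 shows that an explicit product of at most $6\epsilon^{-1/d}$ over-relaxed steps has the form $x\mapsto g'+\gamma'P'x$, with $P'$ *stochastic* and $\gamma'\leq1/2$, whatever the size of the graph. Theorem 3.4 shows that these products approach the best rate of all local algorithms, including the constant in front of $\epsilon^{1/d}$. Theorem 3.5 shows that stationary schemes of bounded degree, such as those of [AGQS], are limited to the square root on the same chains.

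We then turn to non-linear problems. Theorem 4.1 shows that $O(\epsilon^{-1/d})$ evaluations of $T$, together with entrywise maxima, halve the error in any optimal stopping problem on these graphs. The same holds when stopping is replaced by an arbitrary controlled intervention with a fixed discount factor. Nothing is assumed about the stopping region or about the spectra of the policy matrices. For comparison, projected accelerated gradient gives the order $\epsilon^{-1/2}$ for the stopping problem, in a Euclidean norm.

For general Markov decision processes, first-order methods cannot improve on the order $1/\epsilon$ [GG], although anchoring improves the Bellman residual [LR]. Cyclic steps exploiting gaps in a spectrum are studied in [GSDTP, KMSSVY]. The spectra of Sierpiński graphs are described by the iterates of a quadratic polynomial [RT, FS], and the iterates of a polynomial are known to be extremal on its Julia set [BGH]. These facts already suggest the exponent $1/d$ for the affine problem in the Euclidean norm. They say nothing about the signs of matrix entries, on which our non-linear result depends.

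Positivity is classical on a path, where it comes from the Fejér and Jackson kernels. It is used in monotone time stepping for the one-dimensional heat equation [MBA], with a square root gain. I know of no earlier order-preserving acceleration beyond the square root for chains without a gap. Our proof uses the algebra of two projections [Hal] and the passage between vertices and cells, familiar from the spectral theory of these graphs [Qui].

The non-linear algorithm treats the accelerated operators as temporally extended actions, in the spirit of [SPS]. Its analysis is modelled on that of the walk on spheres [Mul, BB], through a strong barrier in the sense of Ancona [Anc].

Section 2 introduces the chains and the scheme. Section 3 analyses the affine case and contains the lower bounds. Section 4 deals with the non-linear case.

## 2. Accelerated Value Iteration on Sierpiński graphs

Throughout, $m\geq2$ is an integer and $0<\epsilon\leq1/2$. We set
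$$\tau=m+2,\qquad d=\log_2\tau,\qquad w=1/\gamma .$$
We denote by $\bar n$ the largest integer such that $\tau^{\bar n}\epsilon\leq1$. Thus $\frac12\epsilon^{-1/d}<2^{\bar n}\leq\epsilon^{-1/d}$. Inequalities between vectors or matrices are entrywise. Unless stated otherwise, constants depend only on $m$.

### 2.1. The chains

The graph $\Gamma_0$ is the complete graph on $m$ vertices, regarded as a single *cell*. To obtain $\Gamma_{N+1}$ from $\Gamma_N$, put a new vertex at the midpoint of each edge and replace each cell by $m$ smaller cells. Each of these is the complete graph on one corner of the old cell and the $m-1$ midpoints next to it. The vertex sets satisfy $V_N\subset V_{N+1}$. Two old vertices are never adjacent in $\Gamma_{N+1}$, so distances double at each step. Hence
$$\text{distinct vertices of }V_{N-l}\text{ are at distance at least }2^l\text{ in }\Gamma_N. \tag{2.1}$$

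Each vertex belongs to two cells, except for the $m$ vertices of $V_0$, which belong to one. The chain $P_N$ chooses uniformly a cell containing the current vertex, and then a vertex of this cell. This is the simple random walk on $\Gamma_N$ with holding probability $1/m$. The number $d$ is its walk dimension, see [BP] for $m=3$. The matrix $P_N$ is self-adjoint for the scalar product $\langle\cdot,\cdot\rangle$ in which each vertex is weighted by its number of cells.

We shall use the polynomials
$$R(z)=(2z-1)(mz-m+1),\qquad H(z)=\frac{z\,(2mz-m+2)}{m+2},$$
and we write $R_n$ for the $n$th iterate of $R$. Note that $R(1)=H(1)=1$. The next lemma is the classical spectral decimation [RT, FS], in our normalization.

**Lemma 2.1.** *Let $N\geq1$, and let $z$ be real with $s:=2mz\notin\{0,m-2,2m-2\}$. Every function $f$ on $V_{N-1}$ has a unique extension to $V_N$ such that $P_Nf=zf$ on $V_N\setminus V_{N-1}$. On $V_{N-1}$, this extension satisfies*
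$$(s-m+2)(s-2m+2)\,(P_Nf-zf)=s\,\big(P_{N-1}f-R(z)f\big). \tag{2.2}$$

*Proof.* In a cell of $\Gamma_{N-1}$, let $x_a$ be the values at the corners and $y_{ab}$ the values at the midpoints. Let $\sigma_a=x_a+\sum_{b\neq a}y_{ab}$ be the sum over the $a$th subcell. The equations at the midpoints read $sy_{ab}=\sigma_a+\sigma_b$. Summing over $b\neq a$, and then over $a$, gives
$$(s-m+2)\sigma_a=sx_a+\sum_b\sigma_b,\qquad (s-2m+2)\sum_b\sigma_b=s\sum_bx_b .$$
So the square linear system for the $y_{ab}$ has at most one solution, and therefore exactly one. Moreover,
$$(s-m+2)(s-2m+2)\sigma_a=s\Big((s-2m+2)x_a+\sum_bx_b\Big).$$
At a vertex of $V_{N-1}$, the values $P_Nf$ and $P_{N-1}f$ are the averages of $\sigma_a/m$ and of $\sum_bx_b/m$ over the cells containing it. Since $2mR(z)=(s-m)(s-2m+2)$, this gives (2.2). ∎

The optimal rate will be expressed by the Green function of the Julia set of $R$, evaluated at $w$.

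**Lemma 2.2.** *The limit $\kappa=\lim_n2^{-n}\log R_n(w)$ exists, and $\kappa=\Theta(\epsilon^{1/d})$. For all $n\geq0$,*
$$\tfrac1{2m}e^{2^n\kappa}\leq R_n(w)\leq e^{2^n\kappa},\qquad R_n(w)\geq1+\tau^n\epsilon . \tag{2.3}$$

*Proof.* For $z\geq1$ we have $z^2\leq R(z)\leq2mz^2$. So $2^{-n}\log R_n(w)$ is nondecreasing and $2^{-n}\log(2mR_n(w))$ is nonincreasing. This proves the existence of $\kappa$ and the first part of (2.3).

For $t\geq0$, the number $R(1+t)=(1+2t)(1+mt)$ lies between $1+\tau t$ and $(1+t)^\tau$. As $1+\epsilon\leq w\leq e^{2\epsilon}$, we get $1+\tau^n\epsilon\leq R_n(w)\leq e^{2\tau^n\epsilon}$. Taking $n=\bar n$ yields $\log(1+1/\tau)\leq2^{\bar n}\kappa\leq2+\log(2m)$. ∎

### 2.2. The scheme

Define
$$G_0(z)=z,\qquad G_{n+1}(z)=H(z)\,G_n(R(z)). \tag{2.4}$$
Thus $G_n=R_n\prod_{j<n}H\circ R_j$ has degree $k_n=3\cdot2^n-2$, and $G_n(1)=1$. The map $R$ sends each of the intervals $[\frac{m-2}{2m},\frac12]$ and $[1-\frac1m,1]$ onto $[0,1]$. Hence all the roots of $G_n$ lie in $[0,1)$.

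Let $T$ be given by (1.1) with $P=P_N$. The *accelerated operator* $T_n$ is the composition, in any order, of the $k_n$ relaxed steps
$$x\mapsto(1-\beta)x+\beta T(x),\qquad \beta=\frac1{1-\gamma\zeta}, \tag{2.5}$$
where $\zeta$ runs over the roots of $G_n$, with multiplicity. In particular $T_0=T$.

The step (2.5) fixes $x_*$ and has linear part $(P-\zeta I)/(w-\zeta)$. Therefore
$$T_n(x)=U_n(P)g+\rho_nG_n(P)x,\qquad \rho_n=\frac1{G_n(w)},\qquad U_n(z)=\frac{1-\rho_nG_n(z)}{1-\gamma z}. \tag{2.6}$$
Here $U_n$ is a polynomial of degree $k_n-1$. An equivalent form of (2.6) is
$$T_n(x)-x=U_n(P)\big(T(x)-x\big). \tag{2.7}$$

**Remark 1.** A step (2.5) has the same cost and uses the same number of vectors as a step of value iteration. Its coefficient depends neither on the state nor on $N$.

**Remark 2.** No polynomial gives an order-preserving acceleration for all chains. Suppose that $G$ has degree $k$, that $G(1)=1$, and that $G(P)\geq0$ for the cyclic permutation $P$ of $k+1$ states. Then $G$ has nonnegative coefficients, so $1/G(w)\geq\gamma^k$. This is the obstruction found in [BC] for positive time discretizations.

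## 3. Analysis of the affine case

### 3.1. Order preservation and rate

Every step (2.5) has $\beta\ge1$, and the steps with large $\beta$ do not preserve the order. Their product nevertheless does.

**Theorem 3.1.** *For all $N,n\geq0$, the matrix $G_n(P_N)$ is stochastic and the matrix $U_n(P_N)$ is nonnegative. So $T_n$ is order preserving and is a sup-norm contraction with factor*
$$\rho_n\leq\min\Big(\frac1{1+\tau^n\epsilon},\ (2m)^{2n+1}e^{-\kappa k_n}\Big). \tag{3.1}$$
*In particular, $T_{\bar n+1}$ uses at most $6\epsilon^{-1/d}$ evaluations of $T$, and $\|T_{\bar n+1}(x)-x_*\|_\infty\leq\frac12\|x-x_*\|_\infty$ for all $x$.*

### 3.2. Proof of Theorem 3.1

We label the cells of $\Gamma_N$ by the words $u\in[m]^N$, where $[m]=\{1,\dots,m\}$. A word $ua\in[m]^{N+1}$ denotes both the $a$th corner of the cell $u$ and the cell of $\Gamma_{N+1}$ located at this corner. Two distinct words of length $N+1$ denote the same vertex of $\Gamma_N$ exactly when they are exchanged by the involution
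$$\iota(u\,a\,b^k)=u\,b\,a^k\qquad(a\neq b,\ k\geq1),$$
which fixes the constant words.

On functions on $[m]^{N+1}$, consider the two stochastic projections
$$(\Pi f)(ua)=\frac1m\sum_bf(ub),\qquad \Pi'f=\frac12(f+f\circ\iota).$$
The range of $\Pi$ consists of the functions of the cell, and the range of $\Pi'$ consists of the functions of the vertex. The matrix $P_N$ is the restriction of $\Pi'\Pi$ to the range of $\Pi'$. Let $Q_N$ be the restriction of $\Pi\Pi'$ to the range of $\Pi$. It is a stochastic matrix indexed by $[m]^N$, and $2Q_N-I\geq0$. Since $(\Pi'\Pi)^{k+1}=\Pi'(\Pi\Pi')^k\Pi$, every polynomial $F$ satisfies
$$P_NF(P_N)=\Pi'F(Q_N)\Pi\quad\text{on the range of }\Pi'. \tag{3.2}$$

The matrix $Q_{N+1}$ acts on the same space as $\Pi$ and $\Pi'$. The following identity links two consecutive levels.

**Lemma 3.2.** *For every polynomial $F$ and every $N\geq0$,*
$$\big(2mQ_{N+1}-(m-2)I\big)\,F\big(R(Q_{N+1})\big)=m\,F(Q_N)\Pi+2\,F(P_N)\Pi'. \tag{3.3}$$

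*Proof.* From the cell $ua$, the chain $Q_{N+1}$ appends a uniform letter $b$, applies $\iota$ with probability $1/2$, and deletes the last letter. When $\iota$ is applied, the result is $ub$ if $b\neq a$, and $\iota(ua)$ if $b=a$. Hence
$$2mQ_{N+1}f=mf+(m\Pi f-f)+f\circ\iota ,$$
that is,
$$A:=2mQ_{N+1}-(m-2)I=m\Pi+2\Pi'.$$
Using $\Pi^2=\Pi$ and $\Pi'^2=\Pi'$, we obtain
$$Z:=R(Q_{N+1})=\frac{(A-2I)(A-mI)}{2m}=I-\Pi-\Pi'+\Pi\Pi'+\Pi'\Pi .$$
It follows that $Z\Pi=\Pi\Pi'\Pi$ and $Z\Pi'=\Pi'\Pi\Pi'$. So $Z$ acts as $Q_N$ on the range of $\Pi$, and as $P_N$ on the range of $\Pi'$. The left-hand side of (3.3) equals $F(Z)(m\Pi+2\Pi')$, and the identity follows. ∎

Let $\mathcal K$ be the convex cone of real polynomials $F$ such that $F(P_N)\geq0$ and $F(Q_N)\geq0$ for all $N\geq0$. It contains the polynomials with nonnegative coefficients.

**Lemma 3.3.** *If $F\in\mathcal K$, then $H(z)F(R(z))$ and $(2z-1)H(z)F(R(z))$ belong to $\mathcal K$.*

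*Proof.* Let $p\in\{0,1\}$ and $F_1(z)=(2z-1)^p(2mz-m+2)F(R(z))$. By Lemma 3.2 and the inequality $2Q_N-I\geq0$, we have $F_1(Q_N)\geq0$ for $N\geq1$. This also holds for $N=0$, because $Q_0=(1)$ and $F_1(1)=\tau F(1)\geq0$. Hence $Q_NF_1(Q_N)\geq0$, and (3.2) gives $P_NF_1(P_N)\geq0$. Thus $zF_1(z)/\tau\in\mathcal K$. ∎

*Proof of Theorem 3.1.* Lemma 3.3 and (2.4) show that $G_n\in\mathcal K$. Since $G_n(1)=1$, the matrix $G_n(P_N)$ is stochastic.

Write $F[z,y]=(F(y)-F(z))/(y-z)$. We show by induction on $n$ that $G_n[\cdot,y]\in\mathcal K$ for every $y>1$. We have $G_0[z,y]=1$, and
$$G_{n+1}[z,y]=G_n(R(y))\,H[z,y]+R[z,y]\,H(z)\,G_n[R(z),R(y)],$$
where
$$H[z,y]=\frac{2mz+2my-m+2}{\tau},\qquad R[z,y]=m(2z-1)+2m(y-1)+2 .$$
The first term of the sum has nonnegative coefficients in $z$. The second belongs to $\mathcal K$ by Lemma 3.3 and the induction hypothesis at $R(y)>1$. This completes the induction, and so $U_n=\rho_nw\,G_n[\cdot,w]\in\mathcal K$.

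Finally, $H(z)\geq z^2$ for $z\geq1$. Hence $G_n(w)\geq R_n(w)\prod_{j<n}R_j(w)^2$, and (3.1) follows from (2.3). The last assertion holds because $\tau^{\bar n+1}\epsilon>1$ and $k_{\bar n+1}\le6\cdot2^{\bar n}$. ∎

### 3.3. Optimality of the rate

Call an algorithm *$k$-local* if its output at a vertex depends on $g$ only through the entries within distance $k$ of this vertex. It may depend arbitrarily on the graph and on $\epsilon$. This covers every method which starts from a fixed vector and combines $k$ evaluations of $T$ with entrywise operations.

For fixed $m$ and $\epsilon$, let $e_k$ be the smallest sup-norm error that a $k$-local algorithm can guarantee for all $N$ and all $g$ such that $\|x_*\|_\infty\leq1$.

**Theorem 3.4.** *We have $e_k\geq\frac12e^{-2\kappa k}$ for all $k\geq1$, and*
$$\limsup_{k\to\infty}e_k^{1/k}=\lim_{n\to\infty}\rho_n^{1/k_n}=e^{-\kappa}=1-\Theta(\epsilon^{1/d}).$$

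*Proof.* Let $k<2^n$ and $N\geq n$. Fix $o\in V_0$, and let $B$ consist of the $m-1$ other vertices of the cell of $\Gamma_{N-n}$ containing $o$. Put $v_i=\mathbb E_i[\gamma^{t_B}]$, where $t_B$ is the hitting time of $B$ by the chain $P_N$. Then $\|v\|_\infty=1$, and $P_Nv=wv$ outside $B$. Applying Lemma 2.1 $n$ times gives
$$R_n(w)v_o=(P_{N-n}v)_o=\frac{v_o+m-1}m\geq\frac12 .$$
By (2.3), $v_o\geq\frac12e^{-2^n\kappa}$.

The vector $g=(I-\gamma P_N)v$ is supported by $B$, which is at distance at least $2^n$ from $o$ by (2.1). A $k$-local algorithm therefore returns the same value at $o$ for $g$ and $-g$, whereas the solutions are $v$ and $-v$. Hence $e_k\geq\frac12e^{-2^n\kappa}$.

Choosing $k<2^n\leq2k$ proves the first assertion. Choosing $k=2^n-1$ gives $\limsup_ke_k^{1/k}\geq e^{-\kappa}$. Conversely, iterating $T_n$ from $0$ gives $\limsup_ke_k^{1/k}\leq\rho_n^{1/k_n}$ for every $n$, and $\limsup_n\rho_n^{1/k_n}\leq e^{-\kappa}$ by (3.1). ∎

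### 3.4. Comparison with stationary schemes

A *stationary scheme of degree $D$* is a recursion
$$y_{k+1}=\sum_{l=0}^{D-1}\big(a_ly_{k-l}+b_lT(y_{k-l})\big),\qquad\sum_l(a_l+b_l)=1 .$$
Its asymptotic rate is the spectral radius of the associated block companion matrix. The heavy ball method, Nesterov's method and the schemes of [AGQS], with any damping, have this form. We allow the coefficients to depend on $m$, $N$ and $\epsilon$.

**Theorem 3.5.** *Let $m\geq3$ and $2^N\geq1/\epsilon$. Every stationary scheme of degree $D$ for $P_N$ has asymptotic rate at least $1-C\sqrt\epsilon$, where $C$ depends only on $m$ and $D$.*

*Proof.* In this proof, constants depend on $m$ and $D$. By enlarging $C$, we may assume that $\epsilon$ is small.

*Step 1: there are eigenvalues at all scales.* Each $\Gamma_N$ has more vertices than cells, so $z_0=0$ is an eigenvalue of each $P_N$. Put $z_1=1/2$, so that $R(z_1)=z_0$. For $j\geq1$, let $z_{j+1}$ be the solution of $R(z)=z_j$ in $(1-1/m,1)$. By Lemma 2.1, $z_0,\dots,z_N$ are eigenvalues of $P_N$. The numbers $\mu_j=1-z_j$ satisfy
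$$\mu_0=1,\qquad \mu_j/\mu_{j+1}=\tau-2m\mu_{j+1}\in[2,\tau],\qquad\mu_N\leq\epsilon. \tag{3.4}$$

*Step 2: a rational function.* An eigenvalue $z$ of $P_N$ contributes the roots of
$$\chi_z(\xi)=\xi^D-\sum_l(a_l+\gamma zb_l)\xi^{D-1-l}$$
to the spectrum of the companion matrix. Suppose that the rate is smaller than some $\rho\in(0,1)$. Let $f=\chi_0/\chi_1-1$, so that $\chi_{1-\mu}=\chi_1\cdot(1+\mu f)$ for all $\mu$.

We regard $f$ as a function of $t=(\xi+\rho)/(\xi-\rho)$, which maps the region $|\xi|>\rho$, including $\infty$, onto the right half-plane. In this half-plane, $f$ has no pole and omits the values $-1/\mu_j$, $0\leq j\leq N$. For $t\in[1,3]$ we have $|\xi|\geq2\rho$, and hence $|f|\leq3^D+1$. Finally, $\chi_w$ vanishes at $\xi=1$, so
$$f(t_*)=\gamma/\epsilon,\qquad t_*=(1+\rho)/(1-\rho).$$

Write $f(t)=c\prod(t-\alpha)/\prod(t-\alpha')$, with at most $D$ zeros $\alpha$ and at most $D$ poles $\alpha'$. For $t>0$, put
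$$\hat f(t)=|c|\prod\max(t,|\alpha|)\Big/\prod\max(t,|\alpha'|).$$
Then $\log\hat f$ is a piecewise affine function of $\log t$, with integer slopes in $[-D,D]$. Since $\operatorname{Re}\alpha'\leq0$, we have $|f(t)|\leq2^D\hat f(t)$.

Some point of $[1,3]$ is at distance at least $1/(D+1)$ from every zero. At this point $\hat f=O(|f|)$, so $\hat f(1)\leq C_0$ for a constant $C_0\geq1$. Consequently there are $1\leq t_1<t_2\leq t_*$ such that
$$\hat f(t_1)=C_0,\qquad\hat f(t_2)=2^{-D-1}/\epsilon,\qquad 1\leq\hat f\leq1/\epsilon\ \text{ on }[t_1,t_2].$$

*Step 3: the slope is mostly at most $2$.* Let $L$ be a large constant. Take $t\in[t_1,t_2]$ such that no zero or pole has its modulus in $[t/L,Lt]$, and let $p$ be the slope at $t$. Uniformly for $1/2\leq|\zeta|\leq2\tau$,
$$f(t\zeta)=\omega\hat f(t)\zeta^p\,(1+O(1/L)),\qquad\text{for some }|\omega|=1 .$$
By (3.4), there is $j\leq N$ with $\mu_j\hat f(t)\in[1/\tau,1]$.

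Suppose that $p\geq3$. Then the equation $\omega\hat f(t)\zeta^p=-1/\mu_j$ has a solution $\zeta_0$ with $1\leq|\zeta_0|\leq\tau$ and $|\arg\zeta_0|\leq\pi/3$. The disk $|\zeta-\zeta_0|\leq|\zeta_0|/(2D)$ lies in the right half-plane, and $|\zeta^p-\zeta_0^p|$ is bounded below by a positive constant on its boundary. For $L$ large, Rouché's theorem shows that $f(t\zeta)=-1/\mu_j$ at some point of this disk, a contradiction. So $p\leq2$.

The remaining values of $\log t$ form a set of length at most $4D\log L$, on which the slope is at most $D$. Thus
$$2^{-D-1}/\epsilon\leq C_0L^{4D^2}(t_2/t_1)^2\leq4C_0L^{4D^2}/(1-\rho)^2 ,$$
which gives $1-\rho\leq C\sqrt\epsilon$. ∎

## 4. Application to Markov Decision Processes: Optimal Stopping

### 4.1. The algorithm

We keep $T(x)=g+\gamma Px$ with $P=P_N$, and consider the non-linear equation
$$v=\max\big(T(v),M(v)\big). \tag{4.1}$$
Here $M$ is any order-preserving map which contracts the sup-norm with a factor $\gamma_0<1$. The solution $v$ exists and is unique.

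A constant map $M\equiv h$, with $\gamma_0=0$, gives optimal stopping with obstacle $h$. More generally, $M$ may be the Bellman operator of a decision process, or the Shapley operator of a game, with arbitrary transitions and discount factor $\gamma_0$.

Define
$$\Phi_n(x)=\max\big(M(x),T_0(x),T_1(x),\dots,T_n(x)\big).$$

**Algorithm 1** (one cycle, with an integer parameter $\nu$). For $n=0,1,\dots,\bar n$ in this order, repeat $\nu$ times the update $x\leftarrow\Phi_n(x)$.

We denote by $\Psi(x)$ the output of the cycle. The algorithm starts from any $x\leq v$, such as a sufficiently negative constant vector, or $x=h$ for optimal stopping.

**Theorem 4.1.** *There is an integer $\nu$, depending only on $m$, with the following property. For all $N$, $\epsilon$, $g$ and $M$, and all $x\leq v$,*
$$\Psi(x)\leq v,\qquad\|v-\Psi(x)\|_\infty\leq\frac{1+\gamma_0}2\,\|v-x\|_\infty .$$
*A cycle uses at most $12\nu\epsilon^{-1/d}$ evaluations of $T$ and $\nu(\bar n+1)$ evaluations of $M$.*

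For fixed $\gamma_0$, reducing the error by a small factor $\delta$ thus takes $O(\epsilon^{-1/d}\log(1/\delta))$ evaluations. This order is optimal among local algorithms, already for optimal stopping. Indeed, the two solutions in the proof of Theorem 3.4 are unchanged when the obstacle $h\equiv-1$ is added.

The idea of the proof is that $T_n$ never overshoots $v$, and is exact at the states lying at distance at least $k_n$ from the stopping region. The following barrier measures the progress made by the largest exact operator at each state.

### 4.2. A barrier for an arbitrary set

Let $S\subset V_N$, and let $r(i)$ be the distance from $i$ to $S$, which is infinite if $S$ is empty. For $j\geq0$, put
$$\psi_j(i)=1-\mathbb E_i\big[(1+\tau^{-j})^{-t_S}\big],$$
where $t_S$ is the hitting time of $S$. Then $0\leq\psi_j\leq1$, $\psi_j=0$ on $S$, and
$$(I-\gamma P)\psi_j=\gamma\tau^{-j}(1-\psi_j)+\epsilon\psi_j\geq0\quad\text{outside }S. \tag{4.2}$$

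Let $\lambda=\sqrt{m/\tau}<1$. The next estimate follows from the standard resistance method, see [Kig].

**Lemma 4.2.** *There is a constant $K$ such that $\psi_j(i)\leq K\lambda^{j-l}$ whenever $j,l\geq0$ are integers and $r(i)\leq2^l$.*

*Proof.* Replacing $S$ by a point $i_0\in S$ nearest to $i$ can only increase $\psi_j$. So assume $S=\{i_0\}$. Let
$$\mathcal E_N(f)=\langle f,(I-P_N)f\rangle=\frac1m\sum_{\text{edges }ab}(f(a)-f(b))^2 .$$
The function $\varphi=1-\psi_j$ minimizes $\mathcal E_N(f)+\tau^{-j}\langle f,f\rangle$ subject to $f(i_0)=1$, since it solves the corresponding Euler equation.

By (2.2) with $z=1$, harmonic extension from $V_{N-1}$ to $V_N$ multiplies the energy by $\lambda^2$. This extension has the least energy among all extensions. Hence, for every $f$ on $V_N$ and every $p\leq N$,
$$\mathcal E_{N-p}(f|_{V_{N-p}})\leq\lambda^{-2p}\mathcal E_N(f). \tag{4.3}$$
Call *$p$-block* the part of $\Gamma_N$ arising from one cell of $\Gamma_{N-p}$.

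We claim that $\mathcal E_N(\varphi)=O(\lambda^{2j})$. If $j>N$, test with $f\equiv1$, for which $\tau^{-j}\langle f,f\rangle=\tau^{-j}m^{N+1}\leq\lambda^{2j}$. If $j\leq N$, choose a $j$-block containing $i_0$, and let $f$ be the harmonic extension from $V_{N-j}$ of the indicator of its corners. By the maximum principle, $0\leq f\leq1$, $f=1$ on this block, and $f$ vanishes outside at most $m+1$ blocks. So $\mathcal E_N(f)=O(\lambda^{2j})$ and $\tau^{-j}\langle f,f\rangle=O(\tau^{-j}m^j)=O(\lambda^{2j})$. The claim follows.

By (4.3), $\varphi$ varies by $O(\lambda^{j-p})$ along any edge of $\Gamma_{N-p}$. Suppose that $l\leq N$. Any vertex of an $l$-block is joined to a corner of the block by a chain using at most one edge of each of $\Gamma_N,\dots,\Gamma_{N-l+1}$. The corners are adjacent in $\Gamma_{N-l}$. Summing a geometric series, we find that the oscillation of $\varphi$ on an $l$-block is $O(\lambda^{j-l})$.

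By (2.1), a shortest path from $i$ to $i_0$ contains at most two vertices of $V_{N-l}$. It therefore splits into at most three pieces, each lying in an $l$-block, and $\psi_j(i)=\varphi(i_0)-\varphi(i)=O(\lambda^{j-l})$. If $l>N$, the whole graph is one $N$-block, and the same bound holds. ∎

Put $\theta=\lambda^{-1/2}>1$. For $i\notin S$, let $\ell(i)$ be the largest $n\leq\bar n$ such that $k_n\leq r(i)$. It exists because $k_0=1$. Since $U_n$ has degree $k_n-1$,
$$\text{for }n\leq\ell(i),\text{ row }i\text{ of }U_n(P)\text{ is supported outside }S. \tag{4.4}$$

**Lemma 4.3.** *There is a constant $C_1>1$ such that, for every $N$, $\epsilon$ and $S$, there is a function $W\geq0$ vanishing on $S$ with the following property. For all $i\notin S$, with $n=\ell(i)$,*
$$\theta^n\leq W(i)\leq C_1\theta^n,\qquad \big(\rho_nG_n(P)W\big)(i)\leq(1-1/C_1)\,W(i).$$

*Proof.* Choose an integer $q\geq4$ with $K\lambda^{q-4}\leq1/2$, and set
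$$W=8\tau^q\sum_{j=0}^{\bar n}\theta^j\psi_{j+q}.$$
Fix $i\notin S$ and $n=\ell(i)$. If $n<\bar n$, then $r(i)<k_{n+1}\leq2^{n+3}$, and Lemma 4.2 gives $\psi_{j+q}(i)\leq\lambda^{j-n}$. Using $\psi_{j+q}\le1$ for $j\le n$, we get in all cases
$$W(i)\leq8\tau^q\Big(\sum_{j\leq n}\theta^j+\sum_{j>n}\theta^j\lambda^{j-n}\Big)\leq C_1\theta^n,$$
because $\theta\lambda<1<\theta$.

Next, let $i'$ be in the support of row $i$ of $U_n(P)$. Then $i'\notin S$ by (4.4). We claim that
$$\big((I-\gamma P)\psi_{n+q}\big)(i')\geq\tfrac14\tau^{-n-q}. \tag{4.5}$$
If $n<\bar n$, then $r(i')\leq k_{n+1}+k_n\leq2^{n+4}$. So $\psi_{n+q}(i')\leq1/2$, and (4.5) follows from (4.2) and $\gamma\geq1/2$. If $n=\bar n$, the expression in (4.2) is at least $\min(\gamma\tau^{-n-q},\epsilon)$, and (4.5) follows from $\epsilon>\tau^{-\bar n-1}$.

The other terms of $W$ contribute nonnegatively by (4.2), so $((I-\gamma P)W)(i')\geq2\theta^n\tau^{-n}$. By Theorem 3.1, the matrix $U_n(P)$ is nonnegative, with row sums
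$$U_n(1)=\frac{1-\rho_n}{\epsilon}\geq\frac{\tau^n}{1+\tau^n\epsilon}\geq\frac{\tau^n}2 .$$
Therefore
$$W(i)-\big(\rho_nG_n(P)W\big)(i)=\big(U_n(P)(I-\gamma P)W\big)(i)\geq\theta^n\geq W(i)/C_1 .$$
As $G_n(P)W\geq0$, this also gives $W(i)\geq\theta^n$. ∎

### 4.3. Proof of Theorem 4.1

One evaluation of $\Phi_n$ uses $\sum_{j\leq n}k_j\leq6\cdot2^n$ evaluations of $T$ and one of $M$. Summing over $n\leq\bar n$ gives the stated cost.

By (4.1), $T(v)\leq v$. Formula (2.7) and the inequality $U_n(P)\geq0$ then give $T_n(v)\leq v$ for all $n$. Hence $\Phi_n(v)=v$. Since $\Phi_n$ is order preserving, all the iterates remain below $v$.

Let $S=\{i: v_i=M_i(v)\}$. Outside $S$ we have $T(v)=v$. By (2.7) and (4.4),
$$T_n(v)_i=v_i\qquad\text{for }i\notin S\text{ and }n\leq\ell(i). \tag{4.6}$$

Let $W$ be given by Lemma 4.3, and let $\Delta$ be the sup-norm error at the start of the cycle. For $a>0$, say that $x$ is *$a$-good* if
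$$0\leq v-x\leq\Delta\big(\gamma_0+(1-\gamma_0)\min(1,aW)\big).$$
Suppose that $0\leq v-x\leq\Delta$, and let $x'=\Phi_n(x)$. We have three estimates.

1. If $i\in S$, then $v_i-x'_i\leq M_i(v)-M_i(x)\leq\gamma_0\Delta$.

2. If $i\notin S$, then $v_i-x'_i\leq T(v)_i-T(x)_i\leq\Delta$.

3. If $x$ is $a$-good, $i\notin S$ and $j:=\ell(i)\leq n$, then (4.6) and Lemma 4.3 give
$$v_i-x'_i\leq\big(\rho_jG_j(P)(v-x)\big)_i\leq\Delta\big(\gamma_0+(1-\gamma_0)(1-1/C_1)\,aW(i)\big).$$

Choose $\nu$ such that $(1-1/C_1)^{\nu-1}\leq\min(1/\theta,1/(2C_1))$. Since $W\geq1$ outside $S$, the first two estimates show that the iterate is $1$-good after the first update.

Let $n<\bar n$. The states with $\ell(i)>n$ satisfy $\theta^{-n-1}W(i)\geq1$, so the second estimate suffices for them. Thus $\Phi_n$ sends an $a$-good vector to an $a'$-good vector, where
$$a'=\max\big((1-1/C_1)a,\ \theta^{-n-1}\big).$$
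By induction on $n$, the iterate is $\theta^{-n-1}$-good after the updates by $\Phi_n$.

At the last level $n=\bar n$, the third estimate applies to every state outside $S$, so we may take $a'=(1-1/C_1)a$. The output is therefore $a$-good with $a=\theta^{-\bar n}/(2C_1)$. Since $W\leq C_1\theta^{\bar n}$, its error is at most $\Delta(1+\gamma_0)/2$. ∎

**Remark 3.** The set $S$ and the barrier appear only in the proof. The algorithm never identifies a stopping region and never evaluates a policy.

## 5. Conclusion

We showed that multiple acceleration does not require a spectral gap, and that it is compatible with order preservation. On Sierpiński graphs, the optimal order of acceleration equals the walk dimension, both for affine problems and for optimal stopping. Stationary schemes of bounded degree cannot attain it when it exceeds two.

These results count evaluations of the operator in exact arithmetic, and they use the exact self-similarity of the chain. They do not claim an advantage over direct solvers on these graphs. For $m\geq3$, the derivative $G_n'(0)=H'(0)G_{n-1}(m-1)$ grows exponentially in absolute value with $k_n$, so the scheme is sensitive to perturbations of $P$. It remains open to find a robust version, and to characterize the chains that admit an order-preserving acceleration.
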